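# A sharp threshold for the global convergence of synchronous Zermelo-type iterations for the Bradley–Terry model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Newman's $\alpha$-scheme is a family of fixed-point iterations for the maximum likelihood estimator in the Bradley–Terry (BT) model. It contains Zermelo's algorithm at $\alpha=1$ and tends to become faster as $\alpha$ decreases. Han, Lu and Xu recently showed that it can diverge for $\alpha<1$ if all strengths are updated at once. We determine exactly which parameters are safe. The synchronous scheme converges from every initial point, on every data set for which the estimator exists, if and only if
$$\alpha\ \ge\ 3-2\sqrt2=0.1715\ldots$$
In this range every step increases the likelihood, whichever objects are updated together. Below it there are data on which the iteration fails from almost every initial point. The same threshold holds for the Luce and Plackett–Luce models. We also find the exact worst case of the smallest Jacobian eigenvalue, and the largest speed-up over Zermelo's algorithm that a safe parameter can give. Finally, for well-sampled BT data, we prove global convergence with high probability for every fixed $\alpha>0$.

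## 1 Introduction

Rankings in sports, social science and preference learning are often inferred from paired comparisons. Let $w_{ij}\ge0$ count the wins of object $i$ over object $j$, for $i\ne j$ in $[n]=\{1,\dots,n\}$. The Bradley–Terry (BT) model [1, 16] assigns a strength $\pi_i>0$ to each object and lets $i$ beat $j$ with probability $\pi_i/(\pi_i+\pi_j)$. Its log-likelihood is
$$l(\pi)=\sum_{i\ne j}w_{ij}\log\frac{\pi_i}{\pi_i+\pi_j}.$$
The maximum likelihood estimator (MLE) $\hat\pi$ exists and is unique up to scaling exactly when the directed graph of wins is strongly connected [2, 16].

Newman [10] proposed to compute $\hat\pi$ with the updates
$$\pi_i\leftarrow f_{\alpha,i}(\pi)=\frac{\sum_j w_{ij}(\alpha\pi_i+\pi_j)/(\pi_i+\pi_j)}{\sum_j(\alpha w_{ij}+w_{ji})/(\pi_i+\pi_j)},\qquad \alpha\ge0. \tag{1.1}$$
The case $\alpha=1$ is Zermelo's algorithm. Newman observed large gains for small $\alpha$. He proved global convergence for all $\alpha\ge0$ under *asynchronous* updates, which change one strength at a time. Yeung, Kaiser and Radicchi [15] extended the case $\alpha=0$ to the Plackett–Luce model, and used asynchronous updates to guard against limit cycles.

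Vectorized and parallel implementations are *synchronous*: they compute all new strengths from the same old vector. For $\alpha=1$ this converges globally, as the minorization–maximization (MM) argument shows [6]. Han, Lu and Xu [3] gave a systematic local analysis of the other parameters. They proved local convergence for $\alpha\ge1$, analyzed the convergence factor for the expected outcomes of a BT model and for samples near them, and exhibited a numerical example that diverges for small $\alpha$. They also pointed out that the known global arguments do not cover synchronous updates with $\alpha<1$. To our knowledge, no $\alpha<1$ was known to be safe on all data, even locally.

A similar difficulty arises for the closely related Sinkhorn algorithm [13]. There, global convergence under overrelaxation has been obtained with an adaptive safeguard [14] or a data-dependent parameter range [8].

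This paper shows that the safe range for (1.1) is governed by the universal constant
$$\alpha_*:=3-2\sqrt2=(\sqrt2-1)^2 .$$
When they are required on all data sets, local stability, global convergence and monotonicity of the likelihood all hold precisely for $\alpha\ge\alpha_*$.

**Contributions.**

1. *Global convergence.* For $\alpha\ge\alpha_*$, updating any set of objects simultaneously increases the likelihood (Theorem 3.1). The iteration therefore converges from every initial point, under synchronous updates and under arbitrary block schedules (Theorem 3.2). The only assumption is strong connectivity, and comparisons may involve any number of objects.

2. *Sharpness and speed.* For $\alpha<1$, the infimum over all data of the smallest Jacobian eigenvalue is $1-4/(1+\sqrt\alpha)^2$ (Theorem 4.1). For each $\alpha<\alpha_*$ there are integer pairwise data on which almost every synchronous orbit fails to converge (Theorem 4.2). The supremum of the speed-up over Zermelo's algorithm in the safe range is $3+2\sqrt2$ (Corollary 4.3).

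3. *Data that follow the model.* The synchronous scheme also converges globally whenever $\alpha$ exceeds an explicit measure of lack of fit (Theorem 5.1). This measure tends to zero in both sampling regimes of [3] (Corollary 5.3).

**Organization.** Section 2 sets up the scheme and its linearization. Section 3 proves global convergence, and Section 4 proves that the threshold is sharp. Section 5 treats data generated by the BT model, and Section 6 concludes. A scalar inequality is proved in Appendix A.

**Notation.** Throughout, $n\ge2$, $\mathbf 1$ is the all-ones vector, and $e_i$ is the $i$th coordinate vector. We put $\psi(t)=t-1-\log t\ge0$. Strength vectors are identified up to scaling, so $u=\log\pi$ lies in $U=\mathbb R^n/\operatorname{span}\{\mathbf 1\}$. Convergence always means convergence in $U$, or equivalently convergence after normalizing to $\prod_i\pi_i=1$.

## 2 Preliminaries

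### 2.1 Newman's $\alpha$-scheme for choice data

A *data set* is a finite family of observations $o$. Each has a set $S_o\subseteq[n]$ with $|S_o|\ge2$, a winner $i_o\in S_o$, and a weight $w_o>0$. Luce's choice model [9] has log-likelihood
$$l(\pi)=\sum_o w_o\log P_{o,i_o},\qquad P_{o,j}=\frac{\pi_j}{\sum_{k\in S_o}\pi_k}\quad(j\in S_o).$$
The BT model is the case of *pairwise* data, where every $|S_o|=2$. A Plackett–Luce ranking [12] of $K$ objects contributes $K-1$ observations, one for each successive choice.

We call the data *strongly connected* if the directed graph with edges $i_o\to j$, for $j\in S_o\setminus\{i_o\}$, is strongly connected. In that case the following functions of $\pi$ are positive:
$$A_i=\sum_{o:\,i_o=i}w_o(1-P_{o,i}),\qquad B_i=\sum_{o:\,i\in S_o\setminus\{i_o\}}w_oP_{o,i},\qquad R_i=\sum_{o:\,i_o=i}w_oP_{o,i}.$$
The $\alpha$-scheme is
$$f_{\alpha,i}(\pi)=\pi_i\,\frac{A_i+\alpha R_i}{B_i+\alpha R_i}. \tag{2.1}$$
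For pairwise data this is (1.1). For rankings it is the MM algorithm of [6] at $\alpha=1$ and the iteration of [15] at $\alpha=0$.

A *step with block* $I\subseteq[n]$ replaces $\pi_i$ by $f_{\alpha,i}(\pi)$ simultaneously for all $i\in I$ and leaves the other strengths unchanged. The synchronous scheme always uses $I=[n]$. In logarithmic coordinates it iterates the real analytic map
$$T_\alpha(u)=\big(\log f_{\alpha,i}(e^u)\big)_{i\in[n]}.$$
This map commutes with adding constants, so it acts on $U$.

### 2.2 Matrix representations and linearizations

Let $\operatorname{Var}_o(v)$ be the variance of $(v_j)_{j\in S_o}$ under the probabilities $P_{o,j}$. Define a symmetric matrix $H$ and a diagonal matrix $D_\alpha$ by
$$v^\top Hv=\sum_o w_o\operatorname{Var}_o(v),\qquad D_\alpha=\operatorname{diag}(B_i+\alpha R_i).$$
Part (a) below is classical [2, 6]. For pairwise data, part (c) is the linearization of [3] in logarithmic coordinates.

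**Lemma 2.1.** *Assume that the data are strongly connected.*

*(a) As a function of $u$, the log-likelihood has gradient $(A_i-B_i)_i$ and Hessian $-H$. On $U$ it is strictly concave with compact superlevel sets, and $\hat u=\log\hat\pi$ is its only stationary point.*

*(b) The only fixed point of $T_\alpha$ in $U$ is $\hat u$.*

*(c) The Jacobian of $T_\alpha$ at $\hat u$ is $\mathrm{Id}-D_\alpha^{-1}H$.*

*Proof.* The derivatives in (a) follow by direct calculation. By connectivity, $v^\top Hv=0$ only for constant $v$. Every term of $l$ is negative, so a lower bound on $l$ bounds $\pi_j/\pi_i$ from above along each edge $i\to j$. Strong connectivity then bounds all ratios.

At a fixed point in $U$, the fraction in (2.1) does not depend on $i$. Hence all the numbers $A_i-B_i$ have the same sign. Their sum is zero, which proves (b). For (c), differentiate the logarithm of (2.1) and use $A_i=B_i$ at $\hat u$. ∎

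The Jacobian is self-adjoint for the inner product given by $D_\alpha$. Write its eigenvalues as $1=\lambda_1>\lambda_2(\alpha)\ge\dots\ge\lambda_n(\alpha)$. The first belongs to $\mathbf 1$ and disappears on $U$. As in [3, Theorem 3.1], the local convergence factor is
$$\rho_{\rm sync}(\alpha)=\max\{\lambda_2(\alpha),-\lambda_n(\alpha)\}.$$

## 3 Global convergence analysis of synchronous updates

### 3.1 Monotonicity of the likelihood

The MM arguments in [6, 10] bound each logarithm by its tangent at the current iterate. We also use tangents, but let the point of tangency depend on how far the winner moves. The resulting bound splits into a term for the winner and terms for the losers. After summing over observations, the update equation converts these terms into a nonnegative gain. The next lemma supplies the splitting.

**Lemma 3.1.** *There are functions $h:(0,\infty)\to\mathbb R$ and $t:(0,\infty)\to(0,\infty)$, with $h(1)=0$ and $t(1)=1$, such that*
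$$1+\log t(x)-t(x)\frac yx\ \ge\ h(x)-y\,h(y)\qquad\text{for all }x,y>0, \tag{3.1}$$
$$\alpha_*(x-1)h(x)\ >\ \psi(t(x))\qquad\text{for all }x>0,\ x\ne1. \tag{3.2}$$

*Proof.* See Appendix A, where $h$ and $t$ are given explicitly. ∎

**Theorem 3.1.** *Assume that the data are strongly connected and $\alpha\ge\alpha_*$. Let $\pi'$ be obtained from any positive vector $\pi$ by a step with any block $I$. Then $l(\pi')>l(\pi)$ unless $\pi'=\pi$.*

*Proof.* Put $x_i=\pi_i'/\pi_i$ and $t_i=t(x_i)$, and evaluate $P,A,B,R$ at $\pi$. Fix an observation $o$ with winner $i$. Its log-probability changes by
$$\Delta_o=-\log\sum_{j\in S_o}P_{o,j}\frac{x_j}{x_i}.$$
For all $\xi>0$ we have $-\log\xi\ge1+\log t_i-t_i\xi$. Applying this, and then (3.1) to the terms with $j\ne i$, gives
$$
\begin{aligned}
\Delta_o&\ge\sum_{j\in S_o}P_{o,j}\Big(1+\log t_i-t_i\frac{x_j}{x_i}\Big)\\
&\ge-P_{o,i}\,\psi(t_i)+\sum_{j\in S_o\setminus\{i\}}P_{o,j}\big(h(x_i)-x_jh(x_j)\big).
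\end{aligned}
$$
Multiply by $w_o$, sum over $o$, and collect the terms belonging to each object:
$$l(\pi')-l(\pi)\ge\sum_i\big[h(x_i)(A_i-x_iB_i)-R_i\psi(t_i)\big].$$
If $i\in I$, then (2.1) says that $A_i-x_iB_i=\alpha R_i(x_i-1)$. If $i\notin I$, then $x_i=1$ and the $i$th term is zero. Therefore
$$l(\pi')-l(\pi)\ge\sum_iR_i\big[\alpha(x_i-1)h(x_i)-\psi(t(x_i))\big]. \tag{3.3}$$
By (3.2) and $\psi\ge0$, we have $(x-1)h(x)>0$ for $x\neq1$. Since $\alpha\ge\alpha_*$, (3.2) shows that each term of (3.3) with $x_i\ne1$ is positive. ∎

### 3.2 Convergence under arbitrary schedules

We deduce convergence by a compactness argument of the kind used for relaxation methods [11, Chapter 14].

**Theorem 3.2.** *Assume that the data are strongly connected and $\alpha\ge\alpha_*$. Let $I_1,I_2,\dots$ be blocks such that every object, with at most one exception, lies in infinitely many of them. Then the corresponding iterates converge to $\hat\pi$ from every positive initial vector. In particular, the synchronous scheme is globally convergent.*

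*Proof.* By Theorem 3.1 and Lemma 2.1, the iterates $u^{(k)}$ stay in a compact subset of $U$, and $l(u^{(k)})$ increases to a limit $l_\infty$. Let $\bar u$ be a limit point, so that $l(\bar u)=l_\infty$. It suffices to show that
$$N=\{i:\partial_il(\bar u)\ne0\}$$
is empty. Suppose not. The partial derivatives sum to zero, so $|N|\ge2$. Hence infinitely many of the blocks meet $N$.

By Theorem 3.1, a step from $\bar u$ with a block that meets $N$ raises $l$ strictly above $l_\infty$. There are finitely many possible blocks, so by continuity the same is true throughout some open ball $\mathcal B$ around $\bar u$. Every actual step that starts in $\mathcal B$ must therefore use a block disjoint from $N$. In particular, the sequence leaves $\mathcal B$ after each visit.

Choose $k_j\to\infty$ with $u^{(k_j)}\in\mathcal B$ and $u^{(k_j)}\to\bar u$. Let $k_j'$ be the first later time at which the iterate is outside $\mathcal B$. Then $u^{(k_j')}-u^{(k_j)}$ lies in the image $V\subseteq U$ of $\operatorname{span}\{e_i:i\notin N\}$. A subsequence of $u^{(k_j')}$ thus converges to some $\tilde u\in(\bar u+V)\setminus\mathcal B$, and $l(\tilde u)=l_\infty$.

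However, the derivative of $l$ at $\bar u$ vanishes along $V$. By strict concavity, $\bar u$ is the unique maximizer of $l$ on $\bar u+V$. This is a contradiction. ∎

**Remark 3.3.** The logistic prior used in [10, 15] amounts to giving each object one win and one loss against a reference object of fixed strength. The augmented data are always strongly connected, and the reference object is the exception allowed in Theorem 3.2. The theorem therefore also covers this maximum a posteriori estimator, with no assumption on the original data.

## 4 Sharpness of the threshold

### 4.1 Local convergence factors

Directed cycles supplied the divergent example in [3, Example 2]. With suitable weights they turn out to be extremal.

**Example 1.** For $n\ge3$ and rational $r\ge1$, let $\mathcal C(n,r)$ be the pairwise data whose only nonzero entries are
$$w_{i,i+1}=1+r\quad(1\le i<n),\qquad w_{n,1}=1+r^{1-n}.$$
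Multiplying all weights by a constant does not change (2.1), so these data can be made integral. At $\pi_i=r^{-i}$ we have $A_i=B_i=1$ for all $i$, and hence this vector is the MLE. There, $R_i=r$ for $i<n$ and $R_n=r^{1-n}$.

Take $v_i=(-1)^i$ for $i<n$ and $v_n=0$. Each edge $i\to i+1$ with $i\le n-2$ contributes $4r/(1+r)$ to $v^\top Hv$. Consequently,
$$1-\lambda_n(\alpha)\ \ge\ \frac{v^\top Hv}{v^\top D_\alpha v}\ \ge\ \frac{n-2}{n-1}\cdot\frac{4r}{(1+r)(1+\alpha r)}. \tag{4.1}$$
For instance, $\lambda_n(0.1)<-1$ on $\mathcal C(9,3)$.

**Theorem 4.1.** *For $0\le\alpha<1$ and all strongly connected data,*
$$\lambda_n(\alpha)>1-\frac4{(1+\sqrt\alpha)^2}. \tag{4.2}$$
*The right side is the infimum of $\lambda_n(\alpha)$, even over integer pairwise data. For $\alpha\ge1$ we have $\lambda_n(\alpha)\ge0$. Consequently, $\rho_{\rm sync}(\alpha)<1$ on all strongly connected data if and only if $\alpha\ge\alpha_*$.*

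*Proof.* Let $0\le\alpha\le1$ and $\theta=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. Then $(1-\theta)^2=\alpha(1+\theta)^2$ and $1+\theta=2/(1+\sqrt\alpha)$. Consider an observation with winner $i$. Bound the variance by the second moment about $\theta v_i$, and use
$$(v_j-\theta v_i)^2=(1+\theta)(v_j^2+\theta v_i^2)-\theta(v_i+v_j)^2 .$$
This gives
$$\operatorname{Var}_o(v)\le(1-\theta)^2P_{o,i}v_i^2+(1+\theta)\sum_{j\in S_o\setminus\{i\}}P_{o,j}(v_j^2+\theta v_i^2).$$
Summing over $o$ and using $A_i=B_i$ at the MLE, we obtain
$$v^\top Hv\le\sum_i\big[(1-\theta)^2R_i+(1+\theta)^2B_i\big]v_i^2=\frac4{(1+\sqrt\alpha)^2}\,v^\top D_\alpha v .$$
This is (4.2) with a weak inequality. At $\alpha=1$ it gives $H\preceq D_1$, and so $\lambda_n(\alpha)\ge0$ for all $\alpha\ge1$.

Suppose that $\alpha<1$ and equality holds for some $v\ne0$. Since $\theta>0$, we have $v_j=-v_i$ along every edge, so no entry of $v$ vanishes. In addition, the mean of $v$ in each observation must equal $\theta v_{i_o}$. Thus $2P_{o,i_o}-1=\theta>0$, and $\hat\pi$ strictly decreases along every edge. This is impossible in a strongly connected graph.

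For the infimum, let $n\to\infty$ and $r\to\alpha^{-1/2}$ in (4.1), taking $r\to\infty$ if $\alpha=0$. Finally, the right side of (4.2) is at least $-1$ exactly when $\alpha\ge\alpha_*$. ∎

### 4.2 Divergence below the threshold

Instability of the MLE leads to failure from almost every initial point. The argument follows the standard proof that iterative methods avoid unstable fixed points; see, e.g., [7].

**Theorem 4.2.** *For each $0\le\alpha<\alpha_*$ there are strongly connected integer pairwise data on which the synchronous scheme fails to converge from Lebesgue-almost every initial vector. On these data, a synchronous step strictly decreases the likelihood at points arbitrarily close to $\hat\pi$.*

*Proof.* By (4.1), we can choose $\mathcal C(n,r)$ with $\lambda_n=\lambda_n(\alpha)<-1$. Write $T=T_\alpha$, and let $v$ be an eigenvector for $\lambda_n$. Taylor expansion gives
$$l(T(\hat u+sv))-l(\hat u+sv)=-\tfrac12(\lambda_n^2-1)\,s^2\,v^\top Hv+O(s^3),$$
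which proves the second claim. We prove the first in three steps.

*Step 1: the points whose orbits stay near $\hat u$ form a null set.* Identify $U$ with the $D_\alpha$-orthogonal complement of $\mathbf 1$, with the corresponding norm. Split it as $U_1\oplus U_2$, where $U_1\ne\{0\}$ is spanned by the eigenvectors with $|\lambda|>1$ and $U_2$ by the others. Let $\gamma>1$ be the smallest modulus of an eigenvalue on $U_1$. Choose a closed ball around $\hat u$ on which $T$ minus its linearization is $\eta$-Lipschitz, where $4\eta<\gamma-1$.

Suppose two points of this ball have difference $d=d_1+d_2$ with $\|d_2\|\le\|d_1\|$. The difference $d'$ of their images then satisfies
$$\|d_1'\|\ge(\gamma-2\eta)\|d_1\|\ge(1+2\eta)\|d_1\|\ge\|d_2'\|.$$
Thus the condition persists while both orbits stay in the ball, and $\|d_1\|$ grows geometrically unless it is zero. Let $Z$ be the closed set of points whose orbits never leave the ball. It meets each translate of $U_1$ at most once, so it is null by Fubini's theorem.

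*Step 2: the Jacobian determinant of $T$ is not identically zero.* Take indices modulo $n$, and put $w_i=w_{i,i+1}$, $p_i=\pi_i/(\pi_i+\pi_{i+1})$ and $q_i=1-p_i$. Then
$$T_i=u_i+\log\big(w_i(q_i+\alpha p_i)\big)-\log\big(w_{i-1}q_{i-1}+\alpha w_ip_i\big),\qquad \nabla p_i=p_iq_i(e_i-e_{i+1}).$$
Evaluate at $\pi=(1,1,M,\dots,M^{n-2})$ and let $M\to\infty$. We have $p_1=\frac12$, $p_n\to1$, and $p_i\to0$ otherwise. Hence $\nabla T_2\to(e_1+e_2)/2$ and $\nabla T_i\to e_i$ for $2<i<n$. The remaining rows satisfy
$$(\nabla T_1,\nabla T_n)\to\begin{cases}\big(\frac{\alpha e_1+e_2}{1+\alpha},\ e_n\big),&\alpha>0,\\[3pt] \big(e_n+\frac{e_2-e_1}2,\ e_1\big),&\alpha=0.\end{cases}$$
Since $\alpha\ne1$, the limiting rows are linearly independent. So the Jacobian is invertible for large $M$, both on $\mathbb R^n$ and on $U$.

*Step 3: conclusion.* By analyticity and Step 2, $T$ is a local diffeomorphism outside a null set. Preimages of null sets under $T$ are therefore null. By Lemma 2.1(b), a convergent orbit converges to $\hat u$. Its initial point lies in $\bigcup_{k\ge0}T^{-k}(Z)$, which is null. ∎

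The instability is not confined to isolated cycles. Identify vertex $n$ of an unstable cycle from (4.1) with an object of any strongly connected data set. The MLE of the union restricts to the MLEs of the two parts, and the test vector in (4.1) vanishes at the shared object. The same bound therefore holds for the union. Thus, for fixed $\alpha<\alpha_*$, a bounded number of added objects and comparisons destabilizes a data set of any size.

### 4.3 Acceleration within the safe range

As in [3], we compare speeds through the gap $1-\rho_{\rm sync}$.

**Corollary 4.3.** *Let $\alpha_*\le\alpha<1$, and consider strongly connected data.*

*(a) If $\rho_{\rm sync}(1)\ge4/(1+\sqrt\alpha)^2-1$, then $\rho_{\rm sync}(\alpha)<\rho_{\rm sync}(1)$.*

*(b) The supremum of $\dfrac{1-\rho_{\rm sync}(\alpha)}{1-\rho_{\rm sync}(1)}$ over all data is $1/\alpha$. At $\alpha_*$ it equals $3+2\sqrt2$.*

*Proof.* Since $\alpha D_1\prec D_\alpha\prec D_1$, the Courant–Fischer theorem gives
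$$1<\frac{1-\lambda_2(\alpha)}{1-\lambda_2(1)}<\frac1\alpha .$$
Theorem 4.1 gives $\rho_{\rm sync}(1)=\lambda_2(1)$. Together with (4.2), these facts prove (a) and the upper bound in (b).

On $\mathcal C(3,r)$ we have $D_\alpha=\operatorname{diag}(1+\alpha r,\,1+\alpha r,\,1+\alpha r^{-2})$. As $r\to\infty$, the matrix $H$ tends to the Laplacian of the unweighted path $1-2-3$. The two nonzero eigenvalues of $D_\alpha^{-1}H$ therefore have sum tending to $1$ and product asymptotic to $2/(\alpha r)$. Hence $1-\rho_{\rm sync}(\alpha)\sim2/(\alpha r)$ for every $\alpha>0$, including $\alpha=1$. This completes (b). ∎

For example, the synchronous scheme with $\alpha=1/4$ is always monotone and globally convergent. It is asymptotically faster than Zermelo's algorithm whenever the latter has convergence factor at least $7/9$, by a factor that can approach four.

## 5 Global convergence under the BT model

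Smaller parameters become safe when the model fits well. In this section the data $\mathcal W=\{w_{ij}\}$ are pairwise, and $m_{ij}=w_{ij}+w_{ji}$. The *comparison graph* joins $i$ and $j$ when $m_{ij}>0$. For true strengths $\pi^*$, the *population outcomes* are $\bar w_{ij}=m_{ij}\pi_i^*/(\pi_i^*+\pi_j^*)$. Both $\hat\pi$ and $\pi^*$ are normalized to have unit product.

### 5.1 A data-dependent criterion

Let $p_{ij}=\hat\pi_i/(\hat\pi_i+\hat\pi_j)$, and let $\hat w_{ij}=m_{ij}p_{ij}$ be the fitted outcomes. The likelihood equations state that $\sum_j(w_{ij}-\hat w_{ij})=0$ for each $i$. We measure how far this balance fails when opponents are reweighted by their strength:
$$\varepsilon(\mathcal W)=\max_i\ \sup_{\theta>0}\ \frac{\sum_j(w_{ij}-\hat w_{ij})/(\theta+\hat\pi_j)}{\sum_jw_{ij}/(\theta+\hat\pi_j)} .$$
Letting $\theta\to\infty$ shows that $\varepsilon(\mathcal W)\ge0$.

**Theorem 5.1.** *Assume that $\mathcal W$ is strongly connected.*

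*(a) The synchronous scheme is globally convergent for every $\alpha>\varepsilon(\mathcal W)$.*

*(b) For population outcomes it is globally convergent for every $\alpha>0$. At $\alpha=0$ it is globally convergent if and only if the comparison graph is not bipartite.*

*Proof.* By Theorem 3.2 we may assume $\alpha<1$. In the variables $z_i=\pi_i/\hat\pi_i$, the update is
$$G_i(z)=\frac{\sum_jw_{ij}(\alpha p_{ij}z_i+p_{ji}z_j)/(p_{ij}z_i+p_{ji}z_j)}{\sum_jp_{ij}(\alpha w_{ij}+w_{ji})/(p_{ij}z_i+p_{ji}z_j)} . \tag{5.1}$$
This function is homogeneous of degree one. It is strictly increasing in $z_j$ for each neighbor $j$ of $i$, because the numerator is nondecreasing, the denominator is nonincreasing, and at least one is strictly so.

Set $z_i=\zeta$ and $z_j=1$ for $j\ne i$. Since $w_{ij}p_{ji}-w_{ji}p_{ij}=w_{ij}-\hat w_{ij}$, the numerator of (5.1) minus its denominator is
$$\sum_j\frac{w_{ij}-\hat w_{ij}-\alpha w_{ij}p_{ij}(1-\zeta)}{p_{ij}\zeta+p_{ji}}=(1-\zeta)\,\hat\pi_i\sum_j\frac{w_{ij}-\hat w_{ij}-\alpha w_{ij}}{\zeta\hat\pi_i+\hat\pi_j}.$$
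To obtain the right side, subtract $\sum_j(w_{ij}-\hat w_{ij})=0$ from the left. If $\alpha>\varepsilon(\mathcal W)$, the last sum is negative. So at this point $G_i-1$ has the sign of $\zeta-1$.

Now let $z$ be arbitrary, with largest entry $z_{\max}$. Monotonicity and homogeneity give $G_i(z)\le z_{\max}$. Equality requires that $z_i$ and all its neighboring entries equal $z_{\max}$. In the same way, $G_i(z)\ge z_{\min}$.

If $z$ is not constant, connectivity shows that the set of entries equal to the original maximum shrinks at each step until it is empty. Thus $Q(z)=z_{\max}/z_{\min}$ never increases, and $Q(G^{n-1}(z))<Q(z)$ for nonconstant $z$. Every orbit stays in a compact set of positive vectors. Any limit point $\bar z$ satisfies $Q(G^{n-1}(\bar z))=Q(\bar z)$ and is therefore constant. Hence $Q\to1$, proving (a).

For population outcomes, $\hat\pi=\pi^*$ and $\hat w_{ij}=w_{ij}$, so $\varepsilon=0$. Moreover, $w_{ij}p_{ji}=w_{ji}p_{ij}$. At $\alpha=0$, (5.1) is then an average of the neighboring $z_j$ with positive weights.

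If the graph is not bipartite, there is a $k$ such that any two vertices are joined by a walk of length exactly $k$. Then $G^k$ strictly decreases $Q$ on nonconstant vectors, and the preceding argument applies. If the graph is bipartite, give its two sides different constant values. The update swaps these values forever. ∎

### 5.2 Fixed-$n$ and large-$n$ regimes

**Theorem 5.2.** *Given $\{m_{ij}\}$, let all comparisons be independent draws from a BT model with $\max_{i,j}\pi_i^*/\pi_j^*\le\kappa$. Let $d=\min_i\sum_jm_{ij}>0$ and $0<\eta<1$. Outside an event of probability at most $\eta$, whenever the MLE exists,*
$$\varepsilon(\mathcal W)\le4\|\log\hat\pi-\log\pi^*\|_\infty+\kappa(1+\kappa)\sqrt{\frac{\log(n/\eta)}{2d}} .$$

*Proof.* Write the right side as $4\delta+\tau$. Fix $i$, put $d_i=\sum_jm_{ij}$, and list the opponents of $i$ by increasing true strength. By Hoeffding's maximal inequality [5], the probability that some partial sum of $w_{ij}-\bar w_{ij}$ exceeds $s$ is at most $e^{-2s^2/d_i}$. Hence, with probability at least $1-\eta$, all these partial sums are at most $s_i=\sqrt{d_i\log(n/\eta)/2}$, for every $i$.

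For any $\theta>0$, the weights $b_j=1/(\theta+\pi_j^*)$ are nonincreasing along the list and differ by a factor of at most $\kappa$. Summation by parts and $\bar w_{ij}\ge m_{ij}/(1+\kappa)$ give
$$\sum_j(w_{ij}-\bar w_{ij})b_j\le s_i\max_jb_j\le\tau\sum_j\bar w_{ij}b_j .$$
Also $\hat w_{ij}\ge e^{-2\delta}\bar w_{ij}$, and $1/(\theta+\hat\pi_j)$ lies between $e^{-\delta}b_j$ and $e^{\delta}b_j$. Therefore
$$1-\varepsilon(\mathcal W)\ge\frac{e^{-4\delta}}{1+\tau}\ge1-4\delta-\tau.\qquad∎$$

We combine this with two known consistency results.

* **Fixed $n$** [3, Theorem 5.1]. Fix $n$ and $\pi^*$, and let the comparison graph be connected. As $L=\min\{m_{ij}:m_{ij}>0\}\to\infty$, the MLE exists with probability tending to one and converges to $\pi^*$ in probability.

* **Large $n$** [3, Theorem 5.4], based on [4]. Draw the graph from a stochastic block model with two equal communities and edge probabilities $p$ within and $q$ between them. Make $L\ge1$ comparisons on each edge. Suppose that $\kappa$ is fixed and $np_{\min}/(\log n)^3\to\infty$, where $p_{\min}=\min\{p,q\}$. Then, for large $n$ and with probability at least $1-n^{-2}$, the MLE exists and
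$$\|\hat\pi-\pi^*\|_\infty\le c(\kappa)\,r_n,\qquad r_n=\sqrt{\frac{(\log n)^3}{np_{\min}L}}.$$

**Corollary 5.3.** *In either regime, for each fixed $\alpha>0$, the synchronous scheme is globally convergent with probability tending to one. In the large-$n$ regime, for all large $n$ and with probability at least $1-3n^{-2}$, it is globally convergent for all $\alpha>C(\kappa)r_n$ simultaneously.*

*Proof.* For fixed $n$ we have $d\ge L$, so Theorem 5.2 gives $\varepsilon(\mathcal W)\to0$ in probability.

For large $n$, the Chernoff bound gives $d\ge np_{\min}L/4$ with probability at least $1-n^{-2}$. Since $\pi_i^*\ge1/\kappa$ and $r_n\to0$, the consistency bound also holds for the logarithms, with a different constant. Theorem 5.2 with $\eta=n^{-2}$ now gives $\varepsilon(\mathcal W)\le C(\kappa)r_n$. In both cases, apply Theorem 5.1(a). ∎

## 6 Conclusion

Newman's $\alpha$-scheme can be run synchronously on arbitrary data exactly when $\alpha\ge3-2\sqrt2$. In that range it keeps the monotonicity and global convergence of Zermelo's algorithm, for pairwise and multiway comparisons and for all block schedules, and it can be almost six times faster. For well-sampled BT data, the safe range extends down to a parameter that tends to zero.

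Two questions are not addressed here. Our speed comparisons are asymptotic, and it would be useful to turn (3.3) into sharp iteration counts from a distant initial point. Also, the endpoint $\alpha=0$ is settled here for population outcomes but not for sampled ones.

## Appendix A. Proof of Lemma 3.1

The symbols introduced below are local to this appendix. All constants are defined exactly. Decimal values are used only to check strict inequalities.

### A.1 Construction

Let $\sigma=\sqrt2-1$, so that $\alpha_*=\sigma^2=1-2\sigma$. Put
$$m=\frac\sigma2,\qquad c=1-m,\qquad\beta=\frac{3-5\sigma}6,\qquad k=c-\beta=\frac{3+2\sigma}6 .$$
Then $m\beta=(13\sigma-5)/12$ and $mk=(2-\sigma)/12$. For $x>0$ set
$$X=x-1,\qquad z=\frac X{1+cX}\in\Big(-\frac1m,\frac1c\Big),$$
$$s(z)=1-2mz-m\beta z^2=(1-az)(1+bz),$$
where $a=\sqrt{m^2+m\beta}+m$ and $b=a-2m$. To six decimals,

| $b$ | $\beta$ | $m$ | $a$ | $k$ | $c$ |
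|---|---|---|---|---|---|
| 0.066678 | 0.154822 | 0.207107 | 0.480891 | 0.638071 | 0.792893 |

We have $1-vz>0$ for every $v\in[-m,c]$, and in particular $s(z)>0$. Define
$$h(x)=\frac1x\Big(X+\frac{mX^2}{1+\beta X}\Big),\qquad t(x)=\begin{cases}x\,s(z),&x\le7,\\ t(7)\,e^{h(x)-h(7)},&x>7.\end{cases}$$
Clearly $h(1)=0$ and $t(1)=1$. Substitution gives
$$X=\frac z{1-cz},\qquad x=\frac{1+mz}{1-cz},\qquad\frac X{1+\beta X}=\frac z{1-kz},\qquad h=z+\frac{mkz^3}{(1+mz)(1-kz)}. \tag{A.1}$$

### A.2 Reduction to one variable

In Sections A.2–A.4 we assume $0<x\le7$. For $Y=y-1>-1$, expanding $(Y+z(1+\beta Y))^2\ge0$ yields
$$\frac{Y^2}{1+\beta Y}\ge-2zY-z^2(1+\beta Y).$$
Hence $yh(y)\ge s(z)(y-1)-mz^2$ for all $y>0$. Since $t(x)/x=s(z)$, it suffices to prove that
$$\Phi_1:=1+\log t-h-s-mz^2\qquad\text{and}\qquad\Phi_2:=\alpha_*Xh-\psi(t)$$
are positive for $z\ne0$. Both vanish at $z=0$.

We first check that both are $O(z^4)$. From $t=(1+mz)s(z)/(1-cz)$ and $\sigma^2=1-2\sigma$,
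$$\log t=(1-\sigma)z+\frac{5-7\sigma}{12}z^2+\frac{2-\sigma}{12}z^3+O(z^4).$$
Moreover,
$$h=z+\frac{2-\sigma}{12}z^3+O(z^4),\qquad1-s-mz^2=\sigma z-\frac{5-7\sigma}{12}z^2 .$$
Thus $\Phi_1=O(z^4)$. Next,
$$\psi(t)=\tfrac12(\log t)^2+\tfrac16(\log t)^3+O(z^4)=\alpha_*z^2+\frac{4-9\sigma}2z^3+O(z^4).$$
Since $Xh=z^2+cz^3+O(z^4)$ and $\alpha_*c=(4-9\sigma)/2$, we also have $\Phi_2=O(z^4)$.

### A.3 Exact remainders

For a function $g$ of $z$, let $\langle g\rangle$ be obtained by subtracting its cubic Taylor polynomial at $0$ and dividing by $z^4$. This operation is linear and annihilates cubic polynomials. By Section A.2, $\Phi_j=z^4\langle\Phi_j\rangle$. Also,
$$\Big\langle\frac1{1-vz}\Big\rangle=\frac{v^4}{1-vz},\qquad\langle-\log(1-qz)\rangle=\int_0^q\frac{v^3\,dv}{1-vz}.$$
Applying the second rule to the four linear factors of $t$ gives $\langle\log t\rangle=I-N$, where
$$I=\int_a^c\frac{v^3\,dv}{1-vz},\qquad N=\int_0^m\frac{v^3\,dv}{1+vz}+\int_0^b\frac{v^3\,dv}{1+vz}.$$

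The functions $h$, $Xh$ and $t$ are rational in $z$, with simple poles and polynomial parts of degree at most two. Put
$$K=\frac{mk^3}{m+k},\qquad E=\frac{km^3}{m+k}.$$
As rational functions, $X=-1/\beta$ at $z=1/k$, $X=-1$ at $z=-1/m$, and $h=1+m/\beta$ at $z=1/c$. Partial fractions therefore give
$$\langle h\rangle=\frac K{1-kz}-\frac E{1+mz},\qquad\langle t\rangle=\frac{c^3s(1/c)}{1-cz},$$
$$\langle Xh\rangle=-\frac{K/\beta}{1-kz}+\frac E{1+mz}+\frac{c^3(1+m/\beta)}{1-cz}.$$
With $K'=\alpha_*K/\beta$ and $C=c^3\big(s(1/c)-\alpha_*(1+m/\beta)\big)$, we obtain
$$\langle\Phi_1\rangle=I-\frac K{1-kz}+\frac E{1+mz}-N,$$
$$\langle\Phi_2\rangle=\Big[I-\frac{K'}{1-kz}-\frac C{1-cz}\Big]+\Big[\frac{\alpha_*E}{1+mz}-N\Big]. \tag{A.2}$$

Finally, let $M=(c^4-a^4)/4$ and $\mu=(c^5-a^5)/(5M)$ be the mass and the mean of $v^3dv$ on $[a,c]$. To six decimals,

| $K$ | $K'$ | $C$ | $E$ | $M$ | $\mu$ |
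|---|---|---|---|---|---|
| 0.063658 | 0.070546 | 0.012712 | 0.006707 | 0.085440 | 0.673373 |

Since $K<K'$, $C>0$ and $\alpha_*E<E$, we have $\langle\Phi_1\rangle>\langle\Phi_2\rangle$. It remains to show that both brackets in (A.2) are positive.

### A.4 Positivity for $x\le7$

For $0\le v\le m$ we have $(1+mz)/(1+vz)\le1+m/c=1/c$. Hence
$$(1+mz)N\le\frac{m^4+b^4}{4c}<0.0006<0.0011<\alpha_*E,$$
so the second bracket is positive.

The function $v\mapsto1/(1-vz)$ is convex on $[a,c]$. Jensen's inequality gives $I\ge M/(1-\mu z)$. Multiply the first bracket by $1-\mu z>0$ and use (A.1). The result is at least
$$\Gamma(X)=(M-K'-C)+K'(\mu-k)\frac X{1+\beta X}-C(c-\mu)X .$$
To six decimals, the coefficients are
$$M-K'-C=0.002182,\qquad K'(\mu-k)=0.002490,\qquad C(c-\mu)=0.001519 .$$
Thus $\Gamma$ is concave on $[-1,6]$, with $\Gamma(-1)>0.0007$ and $\Gamma(6)>0.0007$. It is therefore positive throughout this interval. This proves (3.1) and (3.2) for $x\le7$ and all $y>0$.

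### A.5 The range $x>7$

For $x\ge7$, differentiation and $X/(1+\beta X)^2\le1/(4\beta)$ give
$$0<xh'(x)=\frac1x+\frac{mX}{(1+\beta X)^2}\Big(1+\beta+\frac{1-\beta}x\Big)\le\frac17+\frac m{4\beta}\Big(1+\beta+\frac{1-\beta}7\Big)<0.6 .$$
On $[7,\infty)$, the function $\log t-h$ is constant, and this bound shows that $t(x)/x$ is decreasing. Hence (3.1) for $x>7$ follows from (3.1) at $x=7$.

For (3.2), note that $h(x)\ge h(7)>1.4$ and $t(x)/x\le t(7)/7<0.54$. Also $\alpha_*X+1\ge0.17x$. Since $t'=th'$,
$$\frac{d}{dx}\big[\alpha_*Xh-\psi(t)\big]=\alpha_*h+(\alpha_*X+1-t)\,h'\ \ge\ 0.17\cdot1.4-0.37\cdot0.6>0 .$$
The expression in brackets is positive at $x=7$, so it is positive for all $x\ge7$. This completes the proof of Lemma 3.1. ∎
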